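# Posterior Sampling at the Accuracy of the Diffusion Model by Reversible Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xun, Gupta and Price showed that a diffusion model for a log-concave prior $p$ can be used to sample $p(x\mid y)$, for $y=Ax+\xi$, in polynomial time. Their guarantee needs an $L^4$ score error that is polynomially small in the dimension, the number of measurements and the signal-to-noise ratio. We show that conditioning need cost only a universal constant factor in accuracy.

If the trajectories of the model are within total variation $\varepsilon$ of the true ones, our polynomial-time algorithm samples the posterior to within $O(\varepsilon)$ on average over $y$. For an $\alpha$-strongly log-concave prior, the unsmoothed score may have $L^2$ error as large as $\sqrt{\alpha\varepsilon\log d}$. Log-concavity can be replaced by a Poincaré inequality along the annealing path. For locally log-concave priors and competitive compressed sensing, we obtain score tolerances with no dependence on the dimension. The algorithm anneals in both directions, and it uses the density of the diffusion model to accept or reject long Langevin trajectories.

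## 1 Introduction

A diffusion model for a distribution $p$ on $\mathbb R^d$ can serve as a prior for a linear measurement
$$y=Ax+\xi,\qquad x\sim p,\quad \xi\sim\mathcal N(0,\eta^2I_m).$$
Sampling from $p(x\mid y)$ is intractable for general priors [GJP+24]. Xun, Gupta and Price [XGP25] proved that it is tractable for globally or locally log-concave priors, even with learned scores. Their algorithm draws a sample from the prior and moves it, by Langevin dynamics, through the posteriors of progressively less noisy versions of $y$.

Each stage of this annealing adds an error, and there are polynomially many stages. Take an $\alpha$-strongly log-concave prior with $m\le d$ and $\rho=\|A\|/(\eta\sqrt\alpha)\ge1$. To reach accuracy $\varepsilon$, their analysis needs $L^4$ score error about $\sqrt\alpha\,\varepsilon^3/(m^{3.5}d^2\rho^{12})$.

There is no statistical reason for such a loss. If two priors are $\varepsilon$-close in total variation, their posteriors are $2\varepsilon$-close on average over $y$. The difficulty is algorithmic. A model may be wrong on a small constant fraction of the mass, and a sampler that runs for polynomial time should expect to meet that fraction many times.

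> *Can a polynomial-time algorithm condition a diffusion model while losing only a constant factor in accuracy?*

### 1.1 Our Results

We show that it can. We use the fact that a stochastic diffusion sampler has a computable density on trajectories.

Write a trajectory as $\omega=(x,w)$, where $w$ lists the noisy versions of $x$. Let $Q(w\mid x)$ be the density of the forward noising process, so the true trajectory has density $P(\omega)=p(x)Q(w\mid x)$. The learned reverse process has a density $\widehat P(\omega)$. It is a product of Gaussian densities, and evaluating it costs as many score evaluations as drawing one sample.

**Assumption 1 (Model accuracy).** We can sample and evaluate positive densities $Q(w\mid x)$ and $\widehat P(\omega)$. We can also evaluate an estimate $\widehat s$ of $s=\nabla\log p$. These satisfy
$$\mathrm{TV}(P,\widehat P)\le\varepsilon_{\rm diff},\qquad \mathbb E_p\|\widehat s-s\|^2\le\varepsilon_0^2 .$$

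The quantity $\varepsilon_{\rm diff}$ is what the standard analysis of *unconditional* sampling bounds [CCL+23]. Up to discretization and initialization terms, it is at most the square root of the time-integrated squared score error (Appendix D.2).

For $t\in[0,1]$, let $\pi_t$ be the law of $x$ given $Y_t=tAx/\eta+B_t$, where $B$ is an independent Brownian motion. This is the annealing path of [XGP25], with noise level $\eta/\sqrt t$. We call the path *$(\Lambda,\zeta)$-isoperimetric* if, with probability at least $1-\zeta$, every $\pi_t$ satisfies the Poincaré inequality
$$\operatorname{Var}_{\pi_t}f\le\Lambda\,\mathbb E_{\pi_t}\|\nabla f\|^2 .$$

**Theorem 1.1 (Posterior sampling with isoperimetry).** *Let $p$ be a positive density with $L$-Lipschitz score. Suppose the annealing path is $(\Lambda,\zeta)$-isoperimetric, where $0<\zeta<1$, and let $\rho=\|A\|\sqrt\Lambda/\eta$. Under Assumption 1, for any $H\ge2$, Algorithm 1 makes $e^H\operatorname{poly}(d,m,L\Lambda,\rho,1/\zeta)$ oracle calls and arithmetic operations. Its output law $\widehat p(\cdot\mid y)$ satisfies*
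$$\mathbb E_y\,\mathrm{TV}\big(\widehat p(\cdot\mid y),p(\cdot\mid y)\big)\lesssim\varepsilon_{\rm diff}+\frac{\Lambda\varepsilon_0^2}{H}+\zeta .$$

An $\alpha$-strongly log-concave prior has $\Lambda=1/\alpha$ for all $A$, $\eta$ and $\zeta$. With $H=2+\log d$, the running time is polynomial, and the error is $O(\varepsilon)$ whenever
$$\varepsilon_{\rm diff}\le\varepsilon\qquad\text{and}\qquad\varepsilon_0\le\sqrt{\alpha\varepsilon(2+\log d)}.$$
In particular, a model with small constant error suffices in every dimension and at every signal-to-noise ratio. The linear dependence on $\varepsilon_{\rm diff}$ is optimal (Appendix D.5).

The theorem also covers priors that are not log-concave. If $-\log p$ is an $\alpha$-strongly convex function plus a function of oscillation $c$, then $\Lambda=e^c/\alpha$ works [HS87].

**Local log-concavity.** The second setting of [XGP25] supplies an extra Gaussian measurement $x_0$. Here we use their score assumption, weakened from $L^4$ to $L^2$. Let $s_t$ be the score of $p_t=p*\mathcal N(0,tI_d)$.

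**Assumption 2 ($L^2$ score accuracy).** For each $t\in[0,\sigma^2]$, we can evaluate $\widehat s_t$ with $\mathbb E_{p_t}\|\widehat s_t-s_t\|^2\le\varepsilon_{\rm score}^2$.

**Theorem 1.2 (Posterior sampling with local log-concavity).** *Let $0<\varepsilon\le1/2$ and $\kappa=1+L\sigma^2$. Suppose that*
$$\Pr_{x\sim p}\Big[\forall z\in B(x,R):\ -LI_d\preceq\nabla^2\log p(z)\preceq(\tau^2/R^2)I_d\Big]\ge1-\varepsilon,\tag{1}$$
*where $R\ge C\sigma\big(\sqrt d+\tau+\sqrt{\log(\kappa/\varepsilon)}\big)$. Under Assumption 2, given $y$ and $x_0=x+\mathcal N(0,\sigma^2I_d)$, an algorithm running in time $\operatorname{poly}(d,m,\kappa,\|A\|\sigma/\eta,1/\varepsilon)$ achieves*
$$\mathbb E_{x_0,y}\,\mathrm{TV}\big(\widehat p(\cdot\mid x_0,y),p(\cdot\mid x_0,y)\big)\lesssim\varepsilon+\sigma\varepsilon_{\rm score}.$$

The leading term $\sigma\sqrt d$ in the radius is the typical distance from $x_0$ to $x$.

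**Compressed sensing.** The reduction of [XGP25] then gives the following.

**Corollary 1.3 (Competitive compressed sensing).** *Let $0<\delta\le1/2$, $\sigma=R_0/\delta$ and $\kappa=1+L\sigma^2$. Suppose that:*

- *some estimator, possibly inefficient, recovers $x$ from $y$ to within $r$ with probability $1-\delta$;*
- *we are given an estimator that recovers $x$ from $y$ to within $R_0$ with probability $1-\delta$;*
- *condition (1) holds with $\tau=0$, $\varepsilon=\delta$ and $R=C\sigma(\sqrt d+\sqrt{\log(\kappa/\delta)})$.*

*If Assumption 2 holds with $\varepsilon_{\rm score}\le\delta^2/R_0$, then we can recover $x$ to within $2r$ with probability $1-O(\delta)$, in time $\operatorname{poly}(d,m,\kappa,\|A\|R_0/\eta,1/\delta)$.*

| Requirement for error $O(\varepsilon)$ | [XGP25] | This paper |
|---|---|---|
| Global: prior | log-concave | isoperimetric path |
| Global: unsmoothed score error, divided by $\sqrt\alpha$ | $\varepsilon^3/(m^{3.5}d^2\rho^{12})$ in $L^4$ | $\sqrt{\varepsilon\log d}$ in $L^2$ |
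| Local: $\sigma\varepsilon_{\rm score}$ | $\varepsilon^4/(m^{3.5}d^6\rho^{12})$ in $L^4$ | $\varepsilon$ in $L^2$ |
| Local: $R/\sigma$, for $\tau=0$ | $m\rho^2d^{1.5}/\varepsilon$ | $\sqrt d+\sqrt{\log(\kappa/\varepsilon)}$ |

*Table 1. The middle column assumes $m\le d$ and $\rho\ge1$, and omits logarithms. In the local rows, $\rho=\|A\|\sigma/\eta$. Both global results also need an $O(\varepsilon)$-accurate unconditional model, which for us means $\varepsilon_{\rm diff}\lesssim\varepsilon$.*

Our constants and polynomial degrees are large, and we make no claim of practical efficiency. We leave open whether Theorem 1.1 has a polynomial-time analogue with no assumption on the unsmoothed score.

**The algorithm.** Draw a standard Brownian bridge $(b_t)_{t\in[0,1]}$ in $\mathbb R^m$. For $0\le j\le N$, define
$$\ell_j(x)=\exp\Big(\Big\langle b_{j/N},\frac{Ax-y}{\eta}\Big\rangle-\frac{j}{2N}\Big\|\frac{Ax-y}{\eta}\Big\|^2\Big),\qquad W(\omega)=\frac{\widehat P(\omega)}{Q(w\mid x)}.$$
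Thus $\ell_0=1$, $\ell_N$ is the likelihood of $y$, and a perfect model has $W(\omega)=p(x)$.

Given positive numbers $z_0,\dots,z_i$, define a Markov chain $K$ on pairs $(j,\omega)$ with $0\le j\le i$. It stays put with probability $1/2$, and it makes each of the following moves with probability $1/4$.

- *Level move.* Propose $j'=j\pm1$ uniformly, and reject if $j'\notin[0,i]$. Otherwise accept with probability $\min\{1,\ z_j\ell_{j'}(x)/(z_{j'}\ell_j(x))\}$.
- *Langevin move.* From $\gamma_0=x$, take $n_0$ steps
$$\gamma_{l+1}\sim\mathcal N\big(\gamma_l+h(\widehat s+\nabla\log\ell_j)(\gamma_l),\ 2hI_d\big).$$
Let $k_j(\gamma)$ be the product of these transition densities, and let $\bar\gamma$ be the reversed path. Set $x'=\gamma_{n_0}$, draw $w'\sim Q(\cdot\mid x')$, and accept $\omega'=(x',w')$ with probability
$$\min\Big\{1,\ \frac{W(\omega')\,\ell_j(x')\,k_j(\bar\gamma)}{W(\omega)\,\ell_j(x)\,k_j(\gamma)}\Big\}.$$

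A *trial* draws one seed $\omega\sim\widehat P$ and runs $n_1$ independent copies of $K$ for $n$ steps from $(0,\omega)$. Let $\widehat\theta_j$ be the fraction of copies that end at level $j$.

**Algorithm 1: Reversible annealing.** The parameters are set in Appendix A.

1. Set $z_0=1$.
2. For $i=1,\dots,N$:
   - Set $z_i=z_{i-1}$, and run $n_2$ independent trials on levels $0,\dots,i$.
   - Multiply $z_i$ by the median over the trials of $\widehat\theta_i/\widehat\theta_0$. Read this ratio as $1$ if either fraction is zero.
3. Run one trial on levels $0,\dots,N$. Return the $x$-coordinate of the first copy that ends at level $N$, or $0$ if there is none.

## 2 Notation and Background

The symbols $C$ and $\lesssim$ refer to universal constants. We write $\mu(f)=\int f\,d\mu$, and $\mu|_G$ for $\mu$ conditioned on $G$. The standard Gaussian distribution function is $\Phi$.

**Unconditional sampling.** Diffusion models tolerate $L^2$ score error [CCL+23]. Giapitzakis et al. [GMRR26] show that, under a Poincaré inequality, the output error can be smaller than the usual bound on the trajectory error. Langevin dynamics does not tolerate $L^2$ error from a general starting point [CCSW26], but it does when started from fresh data [KV23, KLV24]. As in those papers, we compare the learned dynamics with the stationary diffusion.

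**Posterior sampling.** The closest work is [XGP25], from which we take the annealing path, the local setting and the reduction for compressed sensing. Other recent guarantees are asymptotic [JLC+26] or concern a specific sparse prior [LXC26]. Particle and pseudo-marginal methods on diffusion trajectories [WTN+23, CZS+24] converge to the posterior of the model as computation grows. We know of no earlier polynomial-time guarantee for these classes of priors in which the error grows by only a universal constant.

**Annealing with errors.** The chain $K$ combines three known devices:

- simulated tempering [MP92], with weights estimated level by level as in [GLR18];
- pseudo-marginal acceptance [AR09];
- a Metropolis test on a whole path [NCMC11].

The idea that backtracking stops oracle errors from compounding is due to Sinclair and Jerrum [SJ89], and it was developed for language models in [RSS+25]. Annealing under weak Poincaré inequalities is studied in [HMRW24], where the errors of the stages are summed. Our pruning lemma is a measure-theoretic version of a fault-tolerance argument for expanders [Upf92].

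**Comparison with lower bounds.** The hardness result of [GJP+24] concerns priors with no isoperimetry assumption. Gu et al. [GTYZ26] show that an $L^2$-accurate unsmoothed score alone cannot support any sampler, because it can fit two distant Gaussians at once. In our setting, the diffusion model resolves this ambiguity.

## 3 Techniques

A model that is wrong on a small set can obstruct a sampler in two ways. The set can be a *trap* that absorbs the sampler, or a *wall* that the sampler cannot cross.

### 3.1 The Diffusion Model Limits Traps

An inaccurate unsmoothed score can create a spurious mode of any weight. In contrast, $\widehat P$ is a probability density close to $P$, so its spurious modes have small total mass.

The posterior average of $|\widehat P/P-1|$ is a martingale along the annealing path. By Doob's inequality, spurious modes are therefore light at all levels simultaneously, with no union bound. A reversible chain may enter them many times, but in equilibrium it spends little time there.

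### 3.2 Long Langevin Moves Cross Walls

Removing a small constant fraction of the mass can disconnect a chain that takes short steps. A Langevin trajectory of duration $5\Lambda$ has a constant spectral gap, so it defines an expander. After a small fraction of an expander is deleted, a large well-connected *core* remains.

We test the model's weight only at the two ends of a trajectory, so the trajectory can pass through a wall. The learned dynamics need only reproduce most true trajectories up to a factor $e^{-H}$ in density. This is why a rough $\widehat s$ suffices.

### 3.3 Convergence on the Core

The full chain may have no useful spectral gap, and the algorithm cannot recognize the core. We prove that a Poincaré inequality on the core is enough. From most seeds, the chain visits each level with nearly the right probability and nearly the right conditional law. The final error involves the *average* of the errors at the different levels, rather than their sum.

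**Proof Organization.** Appendix A controls the annealing path. Appendix B constructs the core of each level. Appendix C joins the cores and proves convergence. Appendix D proves the main results.

## A Errors Along the Annealing Path

Appendices A–C work under the hypotheses of Theorem 1.1. Let $c_0=10^{-5}$. We may assume $\zeta\le c_0$, since otherwise the error bound is trivial.

Put $a=(2\rho\sqrt d+\sqrt m)/\sqrt\zeta$ and $L'=L+\|A\|^2/\eta^2$. We choose the parameters as follows.

- $N$ is the least positive integer with $a\big(\sqrt m+\sqrt{2\log(N/\zeta)}\big)\le\sqrt N/20$.
- $T=5\Lambda$ and $h=T/n_0$, where $n_0$ is the least positive integer for which $h\le1/L'$ and $3TL'^2dh\le\zeta$.
- $n=\lceil Ce^HN^5/\zeta^3\rceil$ and $n_1=\lceil CN\log(1/\zeta)\rceil$.
- $n_2$ is the least odd integer above $C\log(N/\zeta)$.

The algorithm makes $O(Nn_2n_1n)$ moves, each with $O(n_0)$ oracle calls. This gives the running time in Theorem 1.1.

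Define
$$D=\widehat P/P=W/p,\qquad Z_j=\int\ell_j\,dP,\qquad\mu_j=\ell_jP/Z_j .$$
From now on, $\pi_j$ denotes the $x$-marginal of $\mu_j$. In particular $\pi_N=p(\cdot\mid y)$.

Let $\mathcal B$ be the ball of radius $\sqrt{d\Lambda/\zeta}$ around the mean of $p$. The path starts at $p$, so $p$ has Poincaré constant at most $\Lambda$, and hence $p(\mathcal B^c)\le\zeta$. We collect all the errors in one function:
$$\varphi(\omega)=|D(\omega)-1|+\mathbf 1\{x\notin\mathcal B\}+\frac\Lambda H\|\widehat s(x)-s(x)\|^2+\zeta,\qquad M_j=\mu_j(\varphi).$$
Its prior mean is $\bar\varepsilon:=P(\varphi)\le2\varepsilon_{\rm diff}+\Lambda\varepsilon_0^2/H+2\zeta$.

Call the pair $(y,b)$ *regular* if the following hold for every $j$:

- (a) $\pi_j$ has Poincaré constant at most $\Lambda$;
- (b) $M_j\le c_0$;
- (c) $|\log(\ell_j/\ell_{j-1})|\le1/10$ on $\mathcal B$, when $j\ge1$.

**Lemma A.1.** *We have $\mathbb EM_j=\bar\varepsilon$ for every $j$, and $(y,b)$ is regular with probability $1-O(\bar\varepsilon)$.*

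*Proof.* Draw $\omega=(x,w)\sim P$ and $y=Ax+\xi$. Set
$$Y_t=ty/\eta+b_t=tAx/\eta+(t\xi/\eta+b_t).$$
The term in parentheses is a standard Brownian motion independent of $\omega$. The likelihood of $(Y_u)_{u\le t}$ is therefore proportional to
$$\exp\big(\langle Y_t,Ax\rangle/\eta-t\|Ax\|^2/(2\eta^2)\big).$$
At $t=j/N$, this is proportional to $\ell_j(x)$. So $\mu_j$ is the conditional law of $\omega$ given $(Y_u)_{u\le j/N}$.

It follows that (a) fails with probability at most $\zeta$. It also follows that $M_j$ is a nonnegative martingale with mean $\bar\varepsilon$. By Doob's inequality, (b) fails with probability at most $\bar\varepsilon/c_0$.

With probability at least $1-2\zeta$, we have $x\in\mathcal B$ and $\|\xi\|/\eta\le\sqrt{m/\zeta}$. Then $\|Ax'-y\|/\eta\le a$ for all $x'\in\mathcal B$. By Gaussian concentration, with probability at least $1-\zeta$, every increment $b_{j/N}-b_{(j-1)/N}$ has norm at most
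$$\big(\sqrt m+\sqrt{2\log(N/\zeta)}\big)/\sqrt N\le1/(20a).$$
On these events, $|\log(\ell_j/\ell_{j-1})|\le1/20+a^2/(2N)\le1/10$ on $\mathcal B$. ∎

We record a consequence of regularity. Since $Z_j\pi_j(\mathcal B)=\int_{\mathcal B}\ell_j\,dp$ and $\pi_j(\mathcal B)\ge1-c_0$, property (c) gives
$$0.9\le\frac{Z_j}{Z_{j-1}}\le1.11,\qquad 0.8\le\frac{d\mu_j}{d\mu_{j-1}}\le1.25\quad\text{on }\{x\in\mathcal B\}.\tag{2}$$

## B A Well-Connected Core at Each Level

Fix a regular pair $(y,b)$ and a level $j$. Let $K_j$ be the Langevin move at this level. Call $\omega$ *sound* if $x\in\mathcal B$ and $1/2\le D(\omega)\le2$. This section proves the following lemma.

**Lemma B.1.** *There is a set $G_j$ of sound trajectories with $\mu_j(G_j^c)\le560M_j$ and the following property. For every bounded $f$, with $m_j=\mu_j|_{G_j}(f)$,*
$$\int_{G_j}(f-m_j)^2\,d\mu_j\le2e^H\iint(f(\omega)-f(\omega'))^2\,D(\omega)\,\mu_j(d\omega)K_j(\omega,d\omega').$$

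### B.1 Pruning an Expander

**Lemma B.2.** *Let $U$ be a Markov kernel that is reversible for a probability measure $\mu$. Suppose $\|Ug\|\le e^{-5}\|g\|$ in $L^2(\mu)$ whenever $\mu(g)=0$. Let $U'\le U$ be a $\mu$-reversible sub-Markov kernel. Suppose its missing mass $\Delta=1-U'\mathbf 1$ satisfies $\mu(\Delta)\le\delta\le1/1600$.*

*Then there is a set $G\subseteq\{\Delta\le1/20\}$ with $\mu(G^c)\le40\delta$ such that, for every bounded $f$,*
$$\int_G\big(f-\mu|_G(f)\big)^2d\mu\le\iint(f(\omega)-f(\omega'))^2\,\mu(d\omega)U'(\omega,d\omega').$$

*Proof.* Define increasing sets by
$$S_0=\{\Delta>1/20\},\qquad S_{l+1}=S_0\cup\{U\mathbf 1_{S_l}>1/20\}.$$
Markov's inequality gives $\mu(S_0)\le20\delta$. If $\mu(S_l)\le40\delta\le1/40$, then Chebyshev's inequality gives
$$\mu(U\mathbf 1_{S_l}>1/20)\le1600e^{-10}\mu(S_l)\le20\delta .$$
By induction, $\mu(S_l)\le40\delta$ for all $l$.

Let $G$ be the complement of $\bigcup_lS_l$. On $G$ we have $\Delta\le1/20$ and, by monotone convergence, $U\mathbf 1_{G^c}\le1/20$. Hence $U'\mathbf 1_G\ge0.9$ on $G$.

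Put $g=(f-\mu|_G(f))\mathbf 1_G$, so that $\mu(g)=0$. The kernel $U-U'$ is nonnegative and reversible, so
$$|\langle g,(U-U')g\rangle|\le\mu(g^2\Delta)\le\|g\|^2/20.$$
Therefore
$$\begin{aligned}\frac12\iint_{G\times G}(g(\omega)-g(\omega'))^2\,\mu(d\omega)U'(\omega,d\omega')&=\mu(g^2\,U'\mathbf 1_G)-\langle g,Ug\rangle+\langle g,(U-U')g\rangle\\&\ge(0.9-e^{-5}-0.05)\|g\|^2\ \ge\ \tfrac12\|g\|^2 .\end{aligned}$$
On $G\times G$, the differences of $g$ and of $f$ agree. ∎

### B.2 Covering the True Langevin Paths

Let $X_t$ be the stationary solution of
$$dX_t=\nabla\log\pi_j(X_t)\,dt+\sqrt2\,dB_t.$$
Let $\Pi$ be the density of $(X_0,X_h,\dots,X_T)$. Reversibility gives $\Pi(\bar\gamma)=\Pi(\gamma)$. Put $\widehat\Pi(\gamma)=\pi_j(\gamma_0)k_j(\gamma)$, and call $\gamma$ *covered* if
$$\min\{\widehat\Pi(\gamma),\widehat\Pi(\bar\gamma)\}\ge e^{-H}\Pi(\gamma).$$

**Lemma B.3.** *A path drawn from $\Pi$ is covered with probability at least $1-10M_j$.*

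*Proof.* The score of $\pi_j$ is $L'$-Lipschitz, so integration by parts gives $\mathbb E_{\pi_j}\|\nabla\log\pi_j\|^2\le L'd$. For $t\le h$, this implies
$$\mathbb E\|X_t-X_0\|^2\le2h^2L'd+4dh\le6dh.$$
Apply Girsanov's theorem to each step, conditionally on its starting point. The chain rule and stationarity give
$$\mathrm{KL}(\Pi\|\widehat\Pi)\le\frac T2\Big(\mathbb E_{\pi_j}\|\widehat s-s\|^2+6L'^2dh\Big)\le\frac{5\Lambda}2\mathbb E_{\pi_j}\|\widehat s-s\|^2+\zeta .$$

Let $u=\log(\Pi/\widehat\Pi)$. The function $u+e^{-u}-1$ is nonnegative, and its $\Pi$-mean is at most $\mathrm{KL}(\Pi\|\widehat\Pi)$. It exceeds $H/2$ when $u>H$. Hence $\Pi(u>H)\le2\,\mathrm{KL}(\Pi\|\widehat\Pi)/H$.

The same bound holds for the reversed path. So the probability of not being covered is at most
$$\frac{10\Lambda}{H}\,\mathbb E_{\pi_j}\|\widehat s-s\|^2+2\zeta\le10M_j.\qquad∎$$

*Proof of Lemma B.1.* Draw $\gamma\sim\Pi$. Extend its endpoints independently by $Q$ to trajectories $\omega=(\gamma_0,w)$ and $\omega'=(\gamma_{n_0},w')$. The pair $(\omega,\omega')$ is exchangeable with marginals $\mu_j$. Let $U$ be the kernel from $\omega$ to $\omega'$.

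As an operator, $U$ averages over $Q$ and then applies the Langevin semigroup for time $5\Lambda$. By property (a), it contracts mean-zero functions by a factor $e^{-5}$.

Let $U'$ keep only the outcomes in which $\omega$ and $\omega'$ are sound and $\gamma$ is covered. This event is invariant under reversal, so $U'$ is reversible. An unsound trajectory has $\varphi\ge1/2$, so unsound trajectories have $\mu_j$-mass at most $2M_j$. With Lemma B.3, the total missing mass is at most $14M_j\le1/1600$.

Lemma B.2 now provides a set $G_j$ with $\mu_j(G_j^c)\le560M_j$. Its members are sound, because $\Delta=1$ on unsound trajectories.

Start the actual Langevin move from the measure $D\mu_j$. The density of an accepted triple $(\omega,\gamma,\omega')$ is
$$Q(w\mid\gamma_0)\,Q(w'\mid\gamma_{n_0})\,\min\{D(\omega)\widehat\Pi(\gamma),\ D(\omega')\widehat\Pi(\bar\gamma)\}.\tag{3}$$
On the outcomes kept by $U'$, the minimum is at least $\frac12e^{-H}\Pi(\gamma)$. Thus
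$$D(\omega)\,\mu_j(d\omega)K_j(\omega,d\omega')\ge\tfrac12e^{-H}\mu_j(d\omega)U'(\omega,d\omega').$$
The inequality in Lemma B.2 finishes the proof. ∎

## C Convergence on the Core

Fix a regular pair $(y,b)$ and a top level $1\le i\le N$. Call $z_0,\dots,z_i$ *calibrated* if $z_j/Z_j\in[1/4,4]$ for all $j\le i$. We assume this throughout the section.

Expression (3) is symmetric under reversal, and the level move is a Metropolis step. So $K$ is reversible for the probability measure
$$\nu(j,d\omega)=\theta_jD(\omega)\mu_j(d\omega),\qquad\theta_j\propto Z_j/z_j .$$
Since $|\mu_j(D)-1|\le M_j\le c_0$, we have
$$\frac1{34N}\le\frac1{17(i+1)}\le\theta_j\le\frac{17}{i+1},\qquad\sum_j\theta_j\le\frac1{1-c_0}.\tag{4}$$
Let $\overline M=\sum_{j\le i}\theta_jM_j$. This section proves the following lemma.

**Lemma C.1.** *Fix $j\le i$ and a measurable set $S$ of trajectories. With probability at least $1-562M_0$ over the seed $\omega\sim\widehat P$,*
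$$\Big|\frac{K^n\big((0,\omega),\{j\}\times S\big)}{\theta_j}-\mu_j(S)\Big|\le700(M_j+\overline M)\le0.02 .$$

### C.1 Joining the Cores

Let $G=\bigcup_{j\le i}\{j\}\times G_j$. Lemma B.1 and the bound $\mu_j(|D-1|)\le M_j$ give
$$\mu_j(D\mathbf 1_{G_j^c})\le561M_j,\qquad\nu(G^c)\le561\overline M<0.006 .\tag{5}$$
Write $\mathcal E(f)=\langle f,(I-K)f\rangle_\nu$ for the Dirichlet form of the full chain.

**Lemma C.2.** *For every bounded $f$, we have $\operatorname{Var}_{\nu|_G}f\le\Gamma\,\mathcal E(f)$, where $\Gamma=O(e^HN^2)$.*

*Proof.* Put $f_j=f(j,\cdot)$, $m_j=\mu_j|_{G_j}(f_j)$ and $v_j=\int_{G_j}(f_j-m_j)^2d\mu_j$. By Lemma B.1, the Langevin moves contribute at least $\sum_j\theta_jv_j/(16e^H)$ to $\mathcal E(f)$. By (4),
$$\sum_jv_j\lesssim e^HN\,\mathcal E(f).$$

Let $O_j=G_{j-1}\cap G_j$. By (2) and Lemma B.1,
$$\mu_j(O_j)\ge0.8\,\mu_{j-1}(G_{j-1})-\mu_j(G_j^c)\ge3/4.$$
The stationary flow from level $j-1$ to level $j$ is $\frac18D\min\{\theta_{j-1}\mu_{j-1},\theta_j\mu_j\}$. On $O_j$, this is at least a constant times $\mu_j/N$. Hence
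$$\sum_{j\ge1}\int_{O_j}(f_j-f_{j-1})^2d\mu_j\lesssim N\,\mathcal E(f).$$

Write $m_j-m_{j-1}=(m_j-f_j)+(f_j-f_{j-1})+(f_{j-1}-m_{j-1})$. Squaring, integrating over $O_j$ and using (2) gives
$$(m_j-m_{j-1})^2\lesssim v_j+v_{j-1}+\int_{O_j}(f_j-f_{j-1})^2d\mu_j .$$
Summing over $j$ and applying Cauchy–Schwarz, we get $\max_j(m_j-m_0)^2\lesssim e^HN^2\mathcal E(f)$.

Since $D\le2$ on $G$,
$$\int_G(f-m_0)^2d\nu\le4\sum_j\theta_j\big(v_j+(m_j-m_0)^2\big)\lesssim e^HN^2\mathcal E(f).$$
Dividing by $\nu(G)\ge1/2$ proves the lemma. ∎

### C.2 Running the Full Chain

**Lemma C.3.** *Let $\psi$ take values in $[0,1]$, and let $\beta=\sqrt{\Gamma/n}$. Then $\operatorname{Var}_{\nu|_G}(K^n\psi)\le\beta^2$, and*
$$\nu(\psi\mathbf 1_G)-\beta\le\nu|_G(K^n\psi)\le\nu(\psi)/\nu(G).$$

*Proof.* The chain is lazy and reversible, so its spectrum lies in $[0,1]$. On that interval, $(1-\lambda)\lambda^{2n}\le1/(2n)$. Hence $\mathcal E(K^nf)\le\|f\|^2/(2n)$ for every $f\in L^2(\nu)$. With Lemma C.2, this proves the variance bound.

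Let $g=\mathbf 1_G/\nu(G)$. By reversibility, $\nu|_G(K^n\psi)=\langle K^ng,\psi\rangle$. The upper bound follows from $0\le K^ng\le1/\nu(G)$.

For the lower bound, note that $K$ is positive semidefinite and $\nu(g)=1$. Therefore
$$\nu|_G(K^ng)=\langle g,K^ng\rangle=1+\langle g-1,K^n(g-1)\rangle\ge1 .$$
Since $\|g\|^2\le2$, we also have $\operatorname{Var}_{\nu|_G}(K^ng)\le\beta^2$. Together these give
$$\langle K^ng,\psi\rangle\ge\int_G\psi\,K^ng\,d\nu\ge\nu(\psi\mathbf 1_G)-\beta .\qquad∎$$

*Proof of Lemma C.1.* Let $\psi$ be the indicator of $\{j\}\times S$. Our choice of $n$ ensures $\beta^2\le\zeta^3/(34N^3)$.

The seed has law $\widehat P=D\mu_0$. By (5), it lies outside $G_0$ with probability at most $561M_0$. By (4), its law on $G_0$ is at most $34N$ times $\nu|_G(0,\cdot)$. Lemma C.3 and Chebyshev's inequality now show that
$$|K^n\psi(0,\omega)-\nu|_G(K^n\psi)|\le\zeta/N,$$
except with probability $561M_0+\zeta\le562M_0$.

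By (5), we also have
$$\nu(\psi\mathbf 1_G)\ge\theta_j(\mu_j(S)-562M_j),\qquad\frac{\nu(\psi)}{\nu(G)}\le\theta_j(\mu_j(S)+M_j)(1+600\overline M).$$
The additive errors total at most $\beta+\zeta/N\le2\zeta/N\le68\theta_jM_j$. Combining these estimates with Lemma C.3 gives the first inequality. The second follows from $M_j\le c_0$ and (4). ∎

## D Analysis of Algorithm 1

### D.1 Isoperimetric Paths

**Lemma D.1.** *Given a regular pair $(y,b)$, with probability at least $1-\zeta$, Step 2 ends with $z_j/Z_j\in[1/2,2]$ for all $j\le N$.*

*Proof.* We have $z_0=Z_0=1$. Suppose the claim holds below level $i$. By (2), the tentative choice $z_i=z_{i-1}$ is calibrated.

Apply Lemma C.1 to the whole of level $0$ and the whole of level $i$. Since $n_1\theta_j$ exceeds a large constant, Chebyshev's inequality shows that a trial satisfies
$$\widehat\theta_0/\theta_0,\ \widehat\theta_i/\theta_i\in[0.9,1.1]$$
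with probability at least $0.9$.

We have $\theta_i/\theta_0=Z_i/z_i$. So in such a trial, $z_i\widehat\theta_i/\widehat\theta_0$ is within a factor $11/9$ of $Z_i$. By Hoeffding's inequality, the median has the same property except with probability $\zeta/N$. A union bound over $i$ completes the induction. ∎

Each $z_i$ is measured directly against level $0$, so the calibration errors do not multiply.

*Proof of Theorem 1.1.* Condition on a regular pair and on weights that satisfy Lemma D.1. Fix a Borel set $S\subseteq\mathbb R^d$. Apply Lemma C.1 at level $N$, both to $\{\omega:x\in S\}$ and to the whole level. Both conclusions hold for the final seed except with probability $O(M_0)$.

For such a seed, each copy ends at level $N$ with probability at least $0.98/(34N)$. So some copy does, except with probability $\zeta$. Conditionally on this, the output lies in $S$ with probability
$$\frac{K^n((0,\omega),\ j=N,\ x\in S)}{K^n((0,\omega),\ j=N)}=\pi_N(S)+O(M_N+\overline M).$$

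Average over the seed and the weights, using (4) to bound $\overline M$. Then take the supremum over $S$. For every regular $(y,b)$, we obtain
$$\mathrm{TV}\big(\text{output law},\,p(\cdot\mid y)\big)\lesssim M_0+M_N+\frac1{N+1}\sum_{j=0}^NM_j+\zeta .$$
By Lemma A.1, the right side has expectation $O(\bar\varepsilon)$, and irregular pairs have probability $O(\bar\varepsilon)$. Averaging the output law over $b$ can only decrease total variation. ∎

### D.2 The Trajectory Error of a Diffusion Model

The following estimate is standard [CCL+23]. We include the form that we need. Here $X_t=x+B_t$, $I(t)=\mathbb E_{p_t}\|s_t\|^2$ and $\varepsilon_t^2=\mathbb E_{p_t}\|\widehat s_t-s_t\|^2$.

**Lemma D.2.** *Let $0\le t_0<\dots<t_k$ have spacing $h'$. Start from $\widehat X_{t_k}\sim p_{t_k}$, and draw*
$$\widehat X_{t-h'}\sim\mathcal N\big(\widehat X_t+h'\widehat s_t(\widehat X_t),\ h'I_d\big).$$
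*Then, for the joint laws on the grid,*
$$\mathrm{KL}(X\|\widehat X)\le\frac{h'}2\sum_{l=1}^k\varepsilon_{t_l}^2+\frac{h'}2I(t_0).$$

*Proof.* Apply Girsanov's theorem to the time reversal of $X$. The step from $t$ to $t-h'$ contributes at most
$$\frac12\int_{t-h'}^t\mathbb E\|s_u(X_u)-\widehat s_t(X_t)\|^2du .$$
Since $s_t(X_t)=\mathbb E[s_u(X_u)\mid X_t]$, the integrand equals $I(u)-I(t)+\varepsilon_t^2$, and $I$ is nonincreasing. Bound $I(u)$ by $I(t-h')$ and sum over the steps. ∎

We always have $I(t)\le d/t$. If the score is $L$-Lipschitz, then $I(0)\le Ld$. Starting from $\mathcal N(0,t_kI_d)$ instead of $p_{t_k}$ adds at most $\mathbb E\|x\|^2/(2t_k)$ to the divergence. With $t_0=0$, Pinsker's inequality therefore gives
$$\mathrm{TV}(P,\widehat P)^2\le\frac14\Big(h'\sum_l\varepsilon_{t_l}^2+h'Ld+\frac{\mathbb E\|x\|^2}{t_k}\Big).$$

### D.3 Gaussian Measurement

We now prove Theorem 1.2. Rescale so that $\sigma=1$, and set
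$$\delta=\big(\varepsilon/(10\kappa^2d)\big)^2,\qquad r=\sqrt d+\sqrt{2\log(1/(\varepsilon\delta))}.$$
For large enough $C$, the hypothesis gives $R\ge10r$ and $R^2\ge2\tau^2$.

Write $p_{x_0}=p(\cdot\mid x_0)$. Call $x_0$ *typical* if the Hessian bounds in (1) hold on $B(x_0,9r)$ and $p_{x_0}(B(x_0,r))\ge1-\delta$. We have $\Pr[\|x-x_0\|>r]\le\varepsilon\delta$. So (1) and Markov's inequality show that $x_0$ is typical with probability at least $1-3\varepsilon$.

As in [XGP25], we replace $p_{x_0}$ by a globally log-concave density.

**Lemma D.3.** *For typical $x_0$, there is a $\frac12$-strongly log-concave density $q$ with $\kappa$-Lipschitz score such that $q\propto p_{x_0}$ on $B(x_0,3r)$ and $q(B(x_0,r))\ge1-2\delta$. In particular, $\mathrm{TV}(q,p_{x_0})\le2\delta$, and $q\le2p_{x_0}$ on $B(x_0,r)$.*

*Proof.* Let $g(z)=-\log p(z)+\|z-x_0\|^2/4$. On $B(x_0,9r)$, this function is convex with $\lambda$-Lipschitz gradient, where $\lambda=\kappa-1/2$.

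For $z,z'\in B(x_0,3r)$, the point $u=z-(\nabla g(z)-\nabla g(z'))/\lambda$ lies in $B(x_0,9r)$. Bound $g(u)$ from below by convexity at $z'$, and from above by smoothness at $z$. This gives
$$g(z)\ge g(z')+\langle\nabla g(z'),z-z'\rangle+\frac1{2\lambda}\|\nabla g(z)-\nabla g(z')\|^2 .$$
By [ALM18], values and gradients that satisfy this inequality on a set extend to a convex function $\widetilde g$ on $\mathbb R^d$ with $\lambda$-Lipschitz gradient. Take
$$q(z)\propto\exp\big(-\widetilde g(z)-\|z-x_0\|^2/4\big).$$

Write $q(B(x_0,r))=\Phi(c)$. The Gaussian isoperimetric inequality for $\frac12$-strongly log-concave measures [BL96] gives
$$q(B(x_0,3r))\ge\Phi(c+2r/\sqrt2)\ge\Phi(c+1).$$
Since $q\propto p_{x_0}$ on the larger ball, it follows that $\Phi(c)\ge(1-\delta)\Phi(c+1)$.

By log-concavity of $\Phi$, the ratio $\Phi(u)/\Phi(u+1)$ increases with $u$. It is below $0.6$ at $u=0$, so $c>0$. It is below $1/2$ at $u=-1$, so $\Phi(-c-1)\le\Phi(-c)/2$. Therefore
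$$1-\Phi(c)\le2\big(\Phi(c+1)-\Phi(c)\big)\le2\delta .\qquad∎$$

*Proof of Theorem 1.2.* We verify Assumption 1 for the prior $q$.

**The model.** Let $X_t=x+B_t$ with $X_1=x_0$. Take a uniform grid from $t_0=\varepsilon^2/(\kappa d)$ to $1$, with polynomially many points and spacing at most $\varepsilon^2t_0/d$. Let $w$ list the values of $X$ at the grid times below $1$. Given $x_0$, the kernel $Q$ is the Brownian bridge from $x$ to $x_0$.

The model $\widehat P$ runs the chain of Lemma D.2 from $x_0$ down to time $t_0$. It then draws $x\sim\mathcal N(\widehat X_{t_0},t_0I_d)$. By Lemma D.2, the first part has total variation error $O(\varepsilon_{\rm score}+\varepsilon)$ on average over $x_0$.

For the last step, smoothness gives $\mathrm{KL}(q\|q(\cdot-v))\le\kappa\|v\|^2/2$. Averaging Lemma D.3 over $x_0$ and applying Pinsker's inequality, we get
$$\mathrm{TV}(p,p(\cdot-v))\lesssim\varepsilon+\sqrt\kappa\,\|v\| .$$
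Take $v=B_{t_0}$. Then the law of $(X_{t_0},B_{t_0})$ is within $O(\varepsilon)$ of $p\otimes\mathcal N(0,t_0I_d)$, and hence within $O(\varepsilon)$ of the product of its own marginals. Under that product, $x=X_{t_0}-B_{t_0}$ is exactly the last step of the model.

By the Markov property, the errors of the two parts add. With Lemma D.3, this gives
$$\mathbb E\big[\mathrm{TV}(qQ,\widehat P)\,\mathbf 1\{x_0\text{ typical}\}\big]\lesssim\varepsilon+\varepsilon_{\rm score}.$$

**The score.** Use the estimate $\widehat s_0(z)-(z-x_0)$ on $B(x_0,r)$, and use $0$ elsewhere. Strong log-concavity bounds the fourth moment of $q$ about its mode by $O(d^2)$. Hence $\mathbb E_q\|\nabla\log q\|^4\lesssim\kappa^4d^2$.

By Lemma D.3 and Cauchy–Schwarz, the squared $L^2(q)$ error of the estimate is at most
$$2\,\mathbb E_{p_{x_0}}\|\widehat s_0-s_0\|^2+O(\kappa^2d\sqrt\delta).$$
Its average over $x_0$ is $O(\varepsilon_{\rm score}^2+\varepsilon)$.

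**Conclusion.** Run Algorithm 1 with $\Lambda=2$, Lipschitz constant $\kappa$, $H=2$ and $\zeta=\varepsilon$. This requires no knowledge of $q$. For typical $x_0$, Theorem 1.1 bounds the error when $y$ is generated from $q$.

Replacing $q$ by $p_{x_0}$ changes the joint law of $(x,y)$ by at most $2\delta$. So it changes the law of $y$ by at most $2\delta$, and the posterior by at most $4\delta$ on average.

Averaging over $x_0$ gives total error $O(\varepsilon+\varepsilon_{\rm score}+\varepsilon_{\rm score}^2)$. The last term can be dropped because total variation is at most $1$. ∎

### D.4 Compressed Sensing

*Proof of Corollary 1.3.* Let $\widetilde x(y)$ be the given estimate. Run the algorithm of Theorem 1.2 on $y$ and $x_0=\widetilde x(y)+\sigma g$, where $g\sim\mathcal N(0,I_d)$.

The law of $(x,y,x_0)$ is within $\delta+R_0/(2\sigma)\le2\delta$ of the law of $(x,y,x+\sigma g)$. So we may analyze the latter input. On that input, the output can be coupled to an exact sample $x'$ from $p(\cdot\mid x+\sigma g,y)$, with failure probability $O(\delta+\sigma\varepsilon_{\rm score})=O(\delta)$.

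The pairs $(x',y)$ and $(x,y)$ have the same law. With probability at least $1-2\delta$, both $x$ and $x'$ are therefore within $r$ of the inefficient estimator's answer. In that case $\|x'-x\|\le2r$. ∎

### D.5 Optimality

**Proposition D.4.** *Let $d\ge2$ and $0<\theta\le1/2$. For every algorithm, there is an instance of Assumption 1 with $L=\Lambda=1$ and $\varepsilon_{\rm diff},\varepsilon_0\le\theta$ on which the expected total variation error is at least $\theta/3$.*

*Proof.* Let $p_\pm=\mathcal N(\pm\theta e_1,I_d)$, and take any $A$ with $Ae_1=0$. Give the algorithm the exact trajectory model and exact score of $\mathcal N(0,I_d)$. For both priors, the score error is $\theta$ and the trajectory error is $2\Phi(\theta/2)-1\le\theta$.

The measurement $y$ has the same law under both priors, so the algorithm behaves identically. For every $y$, the two posteriors are at distance $2\Phi(\theta)-1\ge0.7\theta$. By the triangle inequality, the expected error is at least $0.35\theta$ for one of the two priors. ∎
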